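# The Limiting Flow of Shuffled SGD on a Manifold of Minimizers: Theory and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** After stochastic gradient descent (SGD) with step size $\eta$ reaches a manifold of minimizers, gradient noise moves it along the manifold over $\eta^{-2}$ steps. This motion decides which minimizer is selected. It is known to be a diffusion when samples are drawn independently. We determine it for random reshuffling, the scheme commonly used in practice. With $N$ samples, the iterates follow an explicit deterministic flow with error $\eta\sqrt N$, up to a logarithm. The bound is uniform in $N$, covers the whole multi-epoch regime $\eta^2N\to0$, and is optimal up to the logarithm. We also obtain the limit for every finite Markov sampler, including a fixed data order. As applications, we show that a linear autoencoder trained on whitened data finds an independent component under reshuffling but wanders forever under independent sampling, and that a fixed order can produce a motion that minimizes no regularizer.

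## 1 INTRODUCTION

SGD minimizes a loss $L=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$ through the recursion
$$x_{n+1}=x_n-\eta\nabla f_{\xi_{n+1}}(x_n).\tag{1}$$
In overparameterized models the minimizers typically form a manifold $\Gamma$. The iterates relax to $\Gamma$ on a time scale of $\eta^{-1}$ steps and travel along it on a time scale of $\eta^{-2}$ steps. For independent indices, Li et al. (2022) proved that the slow motion converges to
$$dY=\Pi\,\Sigma^{1/2}dW+\tfrac12\partial^2\Phi[\Sigma]\,dt.\tag{2}$$
Here $\Sigma$ is the gradient covariance, $\Pi$ projects onto the tangent space of $\Gamma$, and $\Phi(x)$ is the limit of the gradient flow started at $x$.

In practice the indices are rarely independent. *Random reshuffling* (RR) visits the samples in a fresh uniformly random order in every epoch. *Single shuffling* reuses one order, and decentralized methods draw indices along a random walk. We ask what replaces (2) for these samplers.

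RR is not a small perturbation of independent sampling. At a fixed parameter its noise sums to zero over each epoch. Its correlations last $N$ steps, which can be much longer than the relaxation time $\eta^{-1}$, so the answer has to be uniform in $N$. A horizon of $\eta^{-2}$ steps contains $1/(\eta^2N)$ epochs. The multi-epoch regime is therefore $\eta^2N\to0$, and we treat all of it.

**Table 1:** Results on the implicit bias of SGD.

| Work | Sampling | Result | Horizon | Dataset size |
|---|---|---|---|---|
| Li et al. (2022); Shalova et al. (2024) | independent | limit process | $\eta^{-2}$ steps | fixed |
| Smith et al. (2021) | RR | mean iterate | one epoch | $\eta N$ small |
| Beneventano (2023) | RR | mean iterate | one epoch | $\eta N$ need not be small |
| Theorem 2.1 | RR | high-probability path bound | $\eta^{-2}$ steps | any $N=o(\eta^{-2})$ |
| Theorem 2.3 | Markov, fixed order | limit process | $\eta^{-2}$ steps | fixed |

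### 1.1 Related Works

**Slow Motion with Independent Samples:** Blanc et al. (2020) and Damian et al. (2021) showed that label noise drives SGD toward flat minimizers. Li et al. (2022) derived (2) from the work of Katzenberger (1991), and we follow them in tracking $\Phi(x_n)$. Extensions cover local SGD (Gu et al., 2023) and general noise injection (Shalova et al., 2024). All of these use fresh, independent noise. To our knowledge, no limit theorem for this slow motion was available for shuffled or Markovian samples.

**One-Epoch Expansions for Shuffling:** Smith et al. (2021) found that the mean RR iterate follows a loss penalized by the gradient variance. Their error is $O(\eta^3N^3)$ per epoch, which adds up to $\eta N^2$ over our horizon. The closest work is Beneventano (2023), who computes the expected local effect of an epoch without requiring $\eta N$ to be small. He finds that RR resembles independent sampling in sharp directions and penalizes noise in flat ones. Kühn and Rosenow (2023) find a similar crossover for weight variances in a quadratic model. Our drift agrees with this picture. We prove that it governs individual trajectories over a diverging number of epochs.

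**Markovian Noise:** The Poisson equation is the classical tool for dependent noise (Benveniste et al., 1990). We also use a second Poisson equation to average conditional covariances, as in Fort (2015) and Hu et al. (2024). Those limit theorems, like that of Zhang et al. (2026), describe fluctuations around a single point. Corrections to the Itô drift, including Lie brackets, are familiar in homogenization (Gottwald and Melbourne, 2013; Kelly and Melbourne, 2016). Brackets also appear in the backward error analysis of sequential training (Dherin, 2023).

### 1.2 Our Contributions

We prove that RR follows an ordinary differential equation on $\Gamma$ (Theorem 2.1). The diffusion term of (2) is absent throughout the multi-epoch regime, even when the dataset is very large. The drift passes through three phases as $\eta N$ grows (Corollary 2.2). We then identify the limit for any fixed finite Markov sampler (Theorem 2.3). Section 3 shows that these differences change what is learned.

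**Notations.** We write $|\cdot|$ for Euclidean and operator norms, $\partial$ for the derivative of a vector field, and $\nabla_\Gamma=\Pi\nabla$. For a matrix $V$, $\partial^2\Phi[V]=\sum_{a,b}V_{ab}\partial_a\partial_b\Phi$, and $\partial^2\Phi[u,v]=\partial^2\Phi[uv^\top]$. The Lie bracket is $[g,h]=(\partial h)g-(\partial g)h$. We set
$$H=\nabla^2L,\qquad g_i=\nabla f_i-\nabla L,\qquad \Sigma=\frac1N\sum_ig_ig_i^\top,\qquad R=\tfrac14\operatorname{tr}\Sigma,\qquad \delta=\eta\sqrt N.$$

## 2 MAIN RESULTS

### 2.1 Key Assumptions

**A1.** The $f_i$ are smooth. The set $\Gamma$ is a smooth embedded manifold of local minimizers of $L$, and $\ker H(y)=T_y\Gamma$ for all $y\in\Gamma$.

**A2.** $K\subset\Gamma$ is compact and $r,\mu,M>0$. On the open $r$-neighborhood $\mathcal O$ of $K$, the map $\Phi$ is defined and takes values in $\Gamma$. The derivatives of $\Phi$ and of every $f_i$, of orders $1$ to $d+3$, are bounded by $M$ on $\mathcal O$. On $\Gamma\cap\mathcal O$, the nonzero eigenvalues of $H$ are at least $\mu$.

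A1 is the manifold assumption of Li et al. (2022), with more derivatives. It makes $\Phi$ smooth near $\Gamma$ (Falconer, 1983). For given losses, A2 therefore holds for every compact $K$. Its purpose is to name the constants, so that the losses may change with $N$.

Since $\Phi$ is constant along the gradient flow, $\partial\Phi\,\nabla L=0$ on $\mathcal O$. Differentiating this once and twice, and using $\Phi|_\Gamma=\mathrm{id}$, gives on $\Gamma$
$$\partial\Phi=\Pi,\qquad \partial^2\Phi[Hu,v]+\partial^2\Phi[u,Hv]=-\Pi\nabla^3L[u,v].\tag{3}$$
Expanding in eigenvectors of $H$ shows that $\partial^2\Phi[u,v]$ is tangent whenever $v$ is normal.

### 2.2 Overview of the Analysis

Let $G_i=\partial\Phi\,\nabla f_i$, so that $\sum_iG_i\equiv0$. During an epoch with order $\sigma$,
$$\Phi(x_k)-\Phi(x_{k-1})=-\eta G_{\sigma_k}+\tfrac{\eta^2}2\partial^2\Phi[\nabla f_{\sigma_k},\nabla f_{\sigma_k}]+O(\eta^3),\tag{4}$$
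with the right side evaluated at $x_{k-1}$. If the parameter were frozen, the first term would sum to zero over the epoch. It contributes only through the response of $x_{k-1}$ to earlier samples.

We eliminate this fast response by linearizing it. A sample seen $m$ steps earlier acts through $(I-\eta H)^{m-1}$, and two positions of a permutation have correlation $-1/(N-1)$. This leads to the matrix
$$\Psi=\frac{2}{N(N-1)}\sum_{m=1}^{N-1}(N-m)(I-\eta H)^{m-1}\tag{5}$$
and to the vector field
$$b=\frac1{2N}\sum_{i=1}^N\Big(\partial^2\Phi\big[g_i,(I-\Psi)g_i\big]-\Pi\,\nabla^2f_i\,\Psi g_i\Big)\quad\text{on }\Gamma.\tag{6}$$
The matrix $\Psi$ is symmetric and fixes tangent vectors. Hence $(I-\Psi)g_i$ is normal and $b$ is tangent.

The difficulty lies in the remainder. The iterates fluctuate by $\delta$ within an epoch, so a termwise Taylor bound gives an error of $\eta N\delta^2$. This swamps the signal $\delta^2b$ unless $\eta N$ is small. We show that the Taylor remainders also cancel along the permutation, which reduces the error to $\delta^3$, up to logarithms, for every $N$.

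### 2.3 The Limiting Flow of Random Reshuffling

**Theorem 2.1.** *Assume A1–A2, let $N\ge2$, and fix $T,p>0$. There are positive constants $r_0,\delta_0,C$, depending only on $(d,r,\mu,M,T,p)$, with the following property. Let $x_0\in\mathcal O$ satisfy $|x_0-\Phi(x_0)|\le r_0$. Let $y:[0,T]\to K$ be a $C^1$ curve with*
$$y(0)=\Phi(x_0),\qquad |\dot y-b(y)|\le\omega.$$
*If $\delta+\omega\le\delta_0$, then with probability at least $1-\delta^p$ the RR iterates satisfy, for all $n\le T/\eta^2$,*
$$|x_n-y(n\eta^2)|\le e^{-\mu\eta n/4}|x_0-\Phi(x_0)|+C\delta\log^{3/2}(1/\delta)+C\omega.\tag{7}$$

The proof is in Appendices A.1–A.3. The main case is $\omega=0$, where $y$ solves $\dot y=b(y)$. Allowing $\omega>0$ lets us pass to limits of $b$.

If the tangential noise $\operatorname{tr}(\Pi\Sigma\Pi)$ is bounded below, no deterministic curve approximates the iterates to order $o(\delta)$ (Appendix A.3). Thus (7) is optimal up to its logarithm.

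**Corollary 2.2.** *Consider problems satisfying A1–A2 with common constants, such that $\eta^2N\to0$ and $\eta N\to\tau\in[0,\infty]$. Then (7) holds with $\omega\to0$ for solutions in $K$ of the equation obtained from (6) by replacing $\Psi$ with*
$$I\ \ (\tau=0),\qquad \psi(\tau H)\ \ (0<\tau<\infty),\qquad \Pi\ \ (\tau=\infty),$$
*where $\psi(s)=2(s-1+e^{-s})/s^2$ and $\psi(0)=1$.*

For short epochs, $\tau=0$, the limit is the gradient flow $\dot y=-\nabla_\Gamma R$ of the gradient variance. For long epochs with normal noise, meaning $\tau=\infty$ and $\Pi g_i=0$, it coincides with (2). If the noise is tangent, then $b=-\nabla_\Gamma R$ for every $\eta$ and $N$, whereas (2) is a diffusion.

### 2.4 Markov Samplers

Now let $(\xi_n)$ be a fixed irreducible chain on $\{1,\dots,N\}$, possibly periodic, with transition matrix $P$ and stationary law $\pi$. Define $L$, $\Sigma$ and $R$ with weights $\pi_i$ in place of $1/N$. Several states may carry the same loss, so samplers with finite memory are included.

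Let $Z=(I-P+\mathbf 1\pi^\top)^{-1}$. The fields $m_i=\sum_jZ_{ij}g_j$ and $v_i=\sum_jP_{ij}m_j$ solve the Poisson equation $m_i-v_i=g_i$. Define the long-run covariance and the bracket drift by
$$U=\sum_i\pi_i(m_im_i^\top-v_iv_i^\top),\qquad \mathcal A=\tfrac12\sum_{i,j}\pi_iZ_{ij}\,\Pi[g_i,g_j].$$

**Theorem 2.3.** *Assume A1 with $\Gamma$ compact, and let $x_0\in\Gamma$. As $\eta\to0$, the process $x_{\lfloor t/\eta^2\rfloor}$ converges in law to the solution of*
$$dY=\Pi U^{1/2}dW+\Big(\tfrac12\partial^2\Phi[U]+\tfrac14\nabla_\Gamma\operatorname{tr}(U-\Sigma)+\mathcal A\Big)dt,\qquad Y_0=x_0.\tag{8}$$

The proof is in Appendix A.4. Independent sampling has $Z=I$ and recovers (2). For a reversible chain, $\pi_iZ_{ij}$ is symmetric and $\mathcal A=0$. In general, substituting $U$ for $\Sigma$ in (2) misses two drift terms.

## 3 APPLICATIONS

The proofs for this section are in Appendix A.5.

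### 3.1 Reshuffling Makes a Linear Autoencoder Find Independent Components

Let $d\ge2$, and let $a_1,\dots,a_N$ be whitened data, so that $\frac1N\sum_ia_ia_i^\top=I$. The tied linear autoencoder has losses
$$f_i(x)=\tfrac12|a_i-xx^\top a_i|^2,\qquad L(x)=\tfrac12(d-1)+\tfrac12(|x|^2-1)^2.\tag{9}$$
Every unit vector is a minimizer, and $L$ contains no information about the data.

**Proposition 3.1.** *Suppose the whitened data are uniformly bounded and their empirical fourth moments converge, as $N\to\infty$, to those of $\sum_{j=1}^ds_ju_j$. Here the $u_j$ are orthonormal, and the $s_j$ are independent and centered, with unit variance and $\kappa_j=\mathbb Es_j^4-3>0$. Let $|x_0|=1$.*

1. *Under RR, as $N\to\infty$ and $\eta^2N\to0$, the process $x_{\lfloor t/\eta^2\rfloor}$ converges in probability, locally uniformly, to a deterministic curve $y(t)$. For almost every $x_0$, the curve converges to one of the vectors $\pm u_j$.*
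2. *Under independent sampling, for every sufficiently large fixed $N$, the limit as $\eta\to0$ is a diffusion that returns to every open subset of the sphere at arbitrarily large times.*

The hypothesis holds almost surely for whitened independent samples of an invertible linear mixture of such sources, provided they are bounded. Fourth moments are a classical criterion for independent component analysis (Delfosse and Loubaton, 1995). Here the objective does not involve them, and the sampler makes SGD optimize them.

### 3.2 Epoch Length and Sharpness

The middle phase of Corollary 2.2 can select minimizers that neither extreme selects. For $x=(u,v)$ with $u>0$, give half of the samples each of the losses $\frac12uv^2\pm u^{-1/2}v$. Then $\Gamma=\{v=0\}$, and the nonzero Hessian eigenvalue is $u$. By (3), $\partial^2\Phi[e_v,e_v]=-e_u/(2u)$. The limiting flow is therefore
$$\dot u=\frac{2\psi(\tau u)-1}{4u^2}.$$
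Independent sampling gives $\dot u=-1/(4u^2)$ and always lowers the sharpness. RR with $\tau=0$ always raises it. For $0<\tau<\infty$, the sharpness converges to $s_*/\tau$, where $s_*\approx2.56$ solves $\psi(s_*)=\frac12$. In this example the selected sharpness is set by the product of step size and epoch length.

### 3.3 Single Shuffling Need Not Minimize Anything

**Proposition 3.2.** *Under the assumptions of Theorem 2.3, SGD with the repeated order $\sigma$ converges to the flow*
$$\dot y=-\nabla_\Gamma R+\mathcal A_\sigma,\qquad \mathcal A_\sigma=\frac1{2N}\sum_{j<k}\Pi[g_{\sigma_j},g_{\sigma_k}].$$
*If $\sigma$ is uniformly random, then at every point of $\Gamma$,*
$$\mathbb E\mathcal A_\sigma=0,\qquad \mathbb E|\mathcal A_\sigma|^2=\frac1{24N^2}\sum_{i,j}\big|\Pi[g_i,g_j]\big|^2.$$

The last expression is an average over pairs, so the influence of the chosen order does not fade as the dataset grows.

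For example, take (9) with the three points $a_i=\sqrt2(\cos\frac{\pi i}3,\sin\frac{\pi i}3)$. On the slow time scale, independent sampling gives a Brownian motion on the circle, and RR stands still. Every fixed order rotates forever, with angular velocity $\pm1/(2\sqrt3)$. This motion is not the gradient flow of any function in any Riemannian metric.

## 4 CONCLUSION

We identified the slow motion of SGD under random reshuffling throughout the multi-epoch regime, and under every fixed finite Markov sampler. Two cases are not covered: a bounded number of epochs on the slow horizon, and single shuffling with $N$ growing as $\eta\to0$. Our constants are independent of the dataset size but depend on the dimension.

# Supplementary Materials

In Appendices A.2 and A.3, the constants $C$ and those hidden in $O(\cdot)$ depend only on $(d,r,\mu,M,T,p)$. We take $\delta$ small enough for each step. In particular, $\eta M\le1$.

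## A.1 Sums Along a Random Permutation

Let $\sigma$ be a uniform permutation, and let $\mathcal F_k$ be generated by $\sigma_1,\dots,\sigma_k$.

**Lemma A.1.** *Let $B\subset\mathbb R^d$ be a ball. Let $h_1,\dots,h_N:B\to\mathbb R^m$ satisfy $\sum_ih_i\equiv0$, with derivatives of orders $0$ to $d$ bounded by $M'$. Let the points $u_j\in B$ and the linear maps $W_j$ be $\mathcal F_{j-1}$-measurable, with $|W_j|\le w$. For every $\Lambda\ge1$, with probability at least $1-Ce^{-\Lambda}$,*
$$\text{(i)}\ \ \max_k\sup_B\Big|\sum_{j\le k}h_{\sigma_j}\Big|\le C\sqrt{N\Lambda},\qquad \text{(ii)}\ \ \max_k\Big|\sum_{j\le k}W_jh_{\sigma_j}(u_j)\Big|\le Cw\sqrt{N\Lambda}.$$
*Here $C$ depends only on $d,m,M'$ and the radius of $B$.*

*Proof.* Let $\|\cdot\|$ be the norm of the Sobolev space $W^{d,2}(B;\mathbb R^m)$. This is a Hilbert norm, it dominates the supremum norm up to a constant, and $\|h_i\|\le C$. Put $S_k=\sum_{j\le k}h_{\sigma_j}$. Then
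$$\bar h_j:=\mathbb E[h_{\sigma_j}\mid\mathcal F_{j-1}]=-\frac{S_{j-1}}{N-j+1}.$$
As in Serfling (1974), $S_k/(N-k)$ is a martingale. Its increments $(h_{\sigma_k}-\bar h_k)/(N-k)$ have norm at most $C/N$ for $k\le N/2$. Lemma A.3 gives
$$\mathbb P\Big(\max_{k\le l}\|S_k\|\ge t\Big)\le2e^{-t^2/(Cl)},\qquad 1\le l\le N/2.$$
The reversed permutation is also uniform, and $S_k=-\sum_{j>k}h_{\sigma_j}$. This proves (i). It also shows that $\|S_k\|$ has $L^\Lambda$ norm at most $C\sqrt{\Lambda\min(k,N-k)}$.

By Minkowski's inequality, $\sum_j\|\bar h_j\|$ has $L^\Lambda$ norm at most $C\sqrt\Lambda\sum_j(N-j+1)^{-1/2}\le C\sqrt{N\Lambda}$. Markov's inequality then gives $\sum_j|W_j\bar h_j(u_j)|\le Cw\sqrt{N\Lambda}$ with probability at least $1-e^{-\Lambda}$. The terms $W_j(h_{\sigma_j}-\bar h_j)(u_j)$ are martingale differences bounded by $Cw$, so Lemma A.3 completes (ii). ∎

We also use summation by parts. If $A$ is symmetric with spectrum in $[0,1]$, then working in each eigendirection gives
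$$\max_k\Big|\sum_{j\le k}A^{k-j}w_j\Big|\le2\sqrt d\,\max_k\Big|\sum_{j\le k}w_j\Big|.\tag{10}$$

## A.2 Analysis of One Epoch

Set
$$\Lambda=(p+3)\log(1/\delta),\qquad \varepsilon=\delta\sqrt\Lambda,\qquad q=1-\eta\mu/4,\qquad z(x)=x-\Phi(x).$$
Note that $\eta\le\delta\le\varepsilon$.

**Lemma A.2.** *There are constants $r_0\le1$ and $C_1$ with the following property. Start an epoch at $x_0\in\mathcal O$ with $|z(x_0)|\le r_0$, and suppose $y=\Phi(x_0)$ is within $r/2$ of $K$. There is an event $E$ with $\mathbb P(E^c)\le Ce^{-\Lambda}$ such that:*

*(a) On $E$, $|z(x_k)|\le q^k|z(x_0)|+C\varepsilon$ and $|\Phi(x_k)-y|\le C\varepsilon$ for all $k\le N$.*

*(b) On $E$, $|z(x_N)|\le q^N|z(x_0)|+(1-q^N)C_1\varepsilon$ and $|\Phi(x_N)-y|\le C\varepsilon\min(1,\eta N)$.*

*(c) If $|z(x_0)|\le(C_1+1)\varepsilon$, then $D=(\Phi(x_N)-y)\mathbf 1_E$ satisfies $|D|\le C\varepsilon^2$ and $|\mathbb ED-\delta^2b(y)|\le C\varepsilon^3$.*

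*Proof.* Let $B$ be the ball about $y$ with a small constant radius $\rho\le r/(4+4M)$. For $x\in B$, both $x$ and $\Phi(x)$ lie in the ball of radius $r/2$ about $y$. That ball is contained in $\mathcal O$, and all Taylor expansions take place in it. The event $E$ is the intersection of finitely many events supplied by Lemma A.1.

**Step 1: gradient descent contracts $z$.** Fix $x\in B$, write $z=z(x)$, and evaluate $\Pi$ and $H$ at $\Phi(x)$. Expanding $\Phi$ and $\nabla L$ about $\Phi(x)$ gives $\Pi z=O(|z|^2)$ and $\nabla L(x)=Hz+O(|z|^2)$. Since $\partial\Phi\nabla L=0$,
$$z(x-\eta\nabla L(x))=(I-\eta H)z+O(\eta|z|^2).$$
Moreover, $|(I-\eta H)z|^2\le|z|^2-\eta\mu|(I-\Pi)z|^2$ and $|z|\le(1+M)\rho$. For sufficiently small $\rho$ we obtain
$$|z(x-\eta\nabla L(x))|\le q|z(x)|,\qquad x\in B.\tag{11}$$
Fix such a $\rho$, and take $r_0=\min(1,\rho/4)$.

**Step 2: proof of (a) and (b).** Let $\nu$ be the first $k$ with $|x_k-y|\ge\rho/2$. Put
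$$S_k=\sum_{j\le k}g_{\sigma_j},\qquad \tilde x_k=x_k+\eta S_k(x_k).$$
Then $\tilde x_0=x_0$ and $\tilde x_N=x_N$. Lemma A.1(i), applied to $g_i$ and $\partial g_i$, gives $\eta(|S_k|+|\partial S_k|)\le C\varepsilon$ on $B$. For $k\le\nu\wedge N$ we therefore have $x_k,\tilde x_k\in B$, and
$$\begin{aligned}\tilde x_k&=\tilde x_{k-1}-\eta\nabla L(x_{k-1})+\eta\big(S_k(x_k)-S_k(x_{k-1})\big)\\&=\tilde x_{k-1}-\eta\nabla L(\tilde x_{k-1})+O(\eta\varepsilon).\end{aligned}\tag{12}$$
By (11), $|z(\tilde x_k)|\le q|z(\tilde x_{k-1})|+C\eta\varepsilon$. Hence, for a suitable constant $C_1$,
$$|z(\tilde x_k)|\le q^k|z(x_0)|+(1-q^k)C_1\varepsilon.$$

Next, sum (4) and apply Lemma A.1(ii) to the $G_i$. Use the weights $\mathbf 1_{\{j\le\nu\}}$ and the points $u_j=x_{j-1}$, replaced by $y$ when $j>\nu$. This gives $|\Phi(x_k)-y|\le C\varepsilon+CN\eta^2\le C\varepsilon$ for $k\le\nu\wedge N$.

Together these bounds give $|x_k-y|\le r_0+C\varepsilon<\rho/2$, so $\nu>N$ on $E$. Finally, (12) and $\partial\Phi\nabla L=0$ imply $|\Phi(\tilde x_k)-\Phi(\tilde x_{k-1})|\le C\eta\varepsilon$. Thus $|\Phi(x_N)-y|\le C\eta N\varepsilon$. This proves (a) and (b).

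**Step 3: linearization.** From now on assume the hypothesis of (c). By (a), $|x_k-y|\le C\varepsilon$ for all $k\le N$ on $E$. When we apply Lemma A.1(ii) to a predictable weight whose bound is known only on $E$, we replace the weight by zero, and the point by $y$, whenever that bound fails. This preserves predictability and changes nothing on $E$.

Write $g_i(x)-g_i(y)=h_i(x)(x-y)$, where $h_i(x)=\int_0^1\partial g_i(y+t(x-y))\,dt$. The $h_i$ sum to zero. Lemma A.1(ii), with weights $h\mapsto h\,(x_{j-1}-y)$, gives
$$\eta\max_k\Big|\sum_{j\le k}\big(g_{\sigma_j}(x_{j-1})-g_{\sigma_j}(y)\big)\Big|\le C\varepsilon^2.\tag{13}$$
The same bound holds with $G_i$ in place of $g_i$.

Evaluate $H$ and $\Pi$ at $y$, set $A=I-\eta H$, and define
$$\ell_k=A^k(x_0-y)-\eta\sum_{j\le k}A^{k-j}g_{\sigma_j}(y),\qquad e_k=x_k-y-\ell_k.$$
We claim that $\max_k|e_k|\le C\varepsilon^2$ on $E$. We have $e_0=0$ and
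$$e_k=Ae_{k-1}-\eta\big(g_{\sigma_k}(x_{k-1})-g_{\sigma_k}(y)\big)+O(\eta\varepsilon^2).$$
On the range of $I-\Pi$, the matrix $A$ has norm at most $1-\eta\mu$. So (10) and (13) give $|(I-\Pi)e_k|\le C\varepsilon^2$.

There is no contraction in the tangent directions, so there we use $\Phi$. Taylor's formula at $y$, then (4), and then (13) for the $G_i$ give
$$\Pi(x_k-y)=\Phi(x_k)-y+O(\varepsilon^2)=-\eta\sum_{j\le k}\Pi g_{\sigma_j}(y)+O(\varepsilon^2).$$
This includes the case $k=0$. Since $\Pi A=\Pi$, the right side equals $\Pi\ell_k+O(\varepsilon^2)$, which proves the claim.

**Step 4: expansion of the epoch.** Taylor's formula gives
$$G_{\sigma_k}(x_{k-1})=G_{\sigma_k}(y)+\partial G_{\sigma_k}(y)\ell_{k-1}+\partial G_{\sigma_k}(y)e_{k-1}+\hat h_{\sigma_k}(x_{k-1})[x_{k-1}-y,x_{k-1}-y],$$
where $\hat h_i(x)=\int_0^1(1-t)\,\partial^2G_i(y+t(x-y))\,dt$.

The first term sums to zero over the epoch. The families $\partial G_i(y)$ and $\hat h_i$ also sum to zero, and in the last two terms they carry predictable weights of size $C\varepsilon^2$. By Lemma A.1(ii), these two terms contribute $O(\eta\varepsilon^2\sqrt{N\Lambda})=O(\varepsilon^3)$ to the sum of (4). The second-order terms of (4) sum to $\frac{\delta^2}2\partial^2\Phi[\Sigma](y)+O(\delta^2\varepsilon)$, and $N\eta^3\le\varepsilon^3$. Therefore, on $E$,
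$$\Phi(x_N)-y=X+O(\varepsilon^3),\qquad X:=\frac{\delta^2}2\partial^2\Phi[\Sigma](y)-\eta\sum_{k=1}^N\partial G_{\sigma_k}(y)\ell_{k-1}.\tag{14}$$

**Step 5: mean and size of $X$.** All fields are now evaluated at $y$. The part of $X$ that involves $x_0-y$ has mean zero, since $\sum_i\partial G_i=0$. For $j<k$, the identity $\sum_ig_i=0$ gives
$$\mathbb E\big[\partial G_{\sigma_k}A^{k-1-j}g_{\sigma_j}\big]=-\frac1{N(N-1)}\sum_i\partial G_i\,A^{k-1-j}g_i.$$
There are $N-m$ pairs with $k-j=m$, and $\partial G_i\,u=\partial^2\Phi[g_i,u]+\Pi\nabla^2f_i\,u$. Hence
$$\mathbb EX=\frac{\delta^2}2\Big(\partial^2\Phi[\Sigma]-\frac1N\sum_i\partial G_i\,\Psi g_i\Big)=\delta^2b(y).$$

For any $\Lambda'\ge\Lambda$, Lemma A.1(i) and (10) give $\max_k|\ell_k|\le C\delta\sqrt{\Lambda'}$. Lemma A.1(ii) then gives $|X|\le C\delta^2\Lambda'$. Both hold with probability at least $1-Ce^{-\Lambda'}$. Integrating this tail shows $\mathbb E|X|^2\le C\varepsilon^4$.

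Include the case $\Lambda'=\Lambda$ in $E$, so that $|X|\le C\varepsilon^2$ on $E$. By Cauchy–Schwarz, $\mathbb E|X|\mathbf 1_{E^c}\le C\varepsilon^2e^{-\Lambda/2}\le C\varepsilon^3$. Now (14) proves (c). ∎

## A.3 Proof of Theorem 2.1 and Corollary 2.2

**Regularity of $b$.** For $s\in[0,1]$ we have $ms(1-s)^{m-1}\le1$. So $\lambda\mapsto(1-\eta\lambda)^m$ is $1/\mu$-Lipschitz on $[\mu,M]$. Because its values lie in $[0,1]$, it is also $1/\mu$-Lipschitz on $\{0\}\cup[\mu,M]$.

By (5), $\Psi=\phi(H)$ for a convex combination $\phi$ of these functions. For symmetric matrices $H,H'$ with orthonormal eigenvectors $w_a,w'_c$ and eigenvalues $\lambda_a,\lambda'_c$,
$$\|\phi(H)-\phi(H')\|_F^2=\sum_{a,c}\big(\phi(\lambda_a)-\phi(\lambda'_c)\big)^2\langle w_a,w'_c\rangle^2.$$
On $\Gamma\cap\mathcal O$ this is at most $\mu^{-2}\|H-H'\|_F^2$. Thus $|b|\le C$, and $b$ is $C$-Lipschitz on the intersection of $\Gamma$ with any ball in $\mathcal O$, uniformly in $\eta$ and $N$.

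**Stopping.** Let $y_j=\Phi(x_{jN})$ and $j_*=\lfloor T/\delta^2\rfloor$. Let $E_j$ and $D_j$ be given by Lemma A.2 for epoch $j$, conditionally on the earlier epochs. Let $\nu$ be the first $j\le j_*$ at which $E_{j-1}$ has failed or $|y_j-y(j\delta^2)|>r/2$, and put $\nu=j_*+1$ if there is none. For $j<\nu$, part (b) gives inductively
$$|z(x_{jN})|\le q^{jN}|z(x_0)|+(1-q^{jN})C_1\varepsilon\le r_0.\tag{15}$$
So the lemma applies to all these epochs. The probability that some $E_j$ with $j<\nu$ fails is at most $C\delta^{-2}e^{-\Lambda}=C\delta^{p+1}$. We bound the path outside this event.

**Initial phase.** Let $J=\lceil4\log(1/\delta)/(\mu\eta N)\rceil$. For $j\le J\wedge\nu\wedge j_*$, part (b) gives
$$|y_j-y(j\delta^2)|\le CJ\varepsilon\min(1,\eta N)+CJ\delta^2\le C\delta\Lambda^{3/2}.$$

**Main phase.** For $J\le j<\nu$, (15) gives $|z(x_{jN})|\le(C_1+1)\varepsilon$, so part (c) applies. Let $\zeta_j$ be $D_j$ minus its conditional mean for these $j$, and zero otherwise. The $\zeta_j$ are martingale differences bounded by $C\varepsilon^2$, and on $E_j$
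$$y_{j+1}=y_j+\delta^2b(y_j)+\zeta_j+O(\varepsilon^3).$$
By Lemma A.3, outside an event of probability $2e^{-\Lambda}$, all partial sums of the $\zeta_j$ are at most $C\varepsilon^2\sqrt{\Lambda}/\delta=C\delta\Lambda^{3/2}$. The $O(\varepsilon^3)$ terms also add up to at most $C\delta\Lambda^{3/2}$. The curve satisfies
$$y((j+1)\delta^2)=y(j\delta^2)+\delta^2b(y(j\delta^2))+O(\delta^4+\delta^2\omega).$$
Gronwall's inequality now gives
$$|y_j-y(j\delta^2)|\le C(\delta\Lambda^{3/2}+\omega),\qquad j\le\nu\wedge j_*.$$
For small $\delta_0$ this is less than $r/2$, so $\nu=j_*+1$. Part (a) and (15) extend the estimate to the steps inside each epoch, which proves (7). The total failure probability is at most $C\delta^{p+1}\le\delta^p$. ∎

**Optimality.** Start at $x_0\in K$ and take $k=\lfloor N/2\rfloor$. By Step 3, on $E$ we have $\Pi(x_k-x_0)=V+O(\varepsilon^2)$, where $V=-\eta\sum_{j\le k}\Pi g_{\sigma_j}(x_0)$. The vector $V$ is centered, and
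$$\mathbb E|V|^2=\eta^2\frac{k(N-k)}{N-1}\operatorname{tr}(\Pi\Sigma\Pi)\ge\frac{\delta^2}4\operatorname{tr}(\Pi\Sigma\Pi).$$
Lemma A.1(i) gives $\mathbb E|V|^4\le C\delta^4$. If the trace is bounded below, the Paley–Zygmund inequality gives $c>0$ such that $\mathbb P(|V-w|\ge c\delta)\ge c$ for every deterministic $w$. Since $\varepsilon^2=o(\delta)$, the claim in Section 2.3 follows.

**Proof of Corollary 2.2.** From (5), $|\Psi-I|\le\eta NM$ and $|\Psi-\Pi|\le2/(\eta N\mu)$. These settle the cases $\tau=0$ and $\tau=\infty$. Otherwise $N\to\infty$, and (5) converges as a Riemann sum to $2\int_0^1(1-t)e^{-\tau tH}dt=\psi(\tau H)$, uniformly over $0\preceq H\preceq MI$. Since $b$ is affine in $\Psi$ with bounded coefficients, Theorem 2.1 applies with $\omega\to0$. ∎

## A.4 Proof of Theorem 2.3

Take $K=\Gamma$. Constants may now depend on the chain and the losses. Define
$$\tilde x_n=x_n-\eta v_{\xi_n}(x_n),\qquad y_n=\Phi(\tilde x_n),\qquad z_n=z(\tilde x_n),\qquad \Delta_{n+1}=(m_{\xi_{n+1}}-v_{\xi_n})(x_n).$$
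Let $\nu$ be the first $n$ with $|z_n|>\eta^{1/5}$. For $n<\nu$, the $\Delta_{n+1}$ are bounded martingale differences. The Poisson equation gives
$$\tilde x_{n+1}=\tilde x_n-\eta\nabla L(\tilde x_n)-\eta\Delta_{n+1}+\eta^2\big(\partial v_{\xi_{n+1}}\nabla f_{\xi_{n+1}}-Hv_{\xi_n}\big)(x_n)+O(\eta^3).\tag{16}$$

**The iterates stay near $\Gamma$.** By (11) and (16),
$$|z_{n+1}|^2\le q|z_n|^2+\eta\chi_{n+1}+C\eta^2,$$
where the $\chi_n$ are bounded martingale differences, set to zero after $\nu$. Since $|z_0|\le C\eta$, we get $|z_n|^2\le C\eta+\eta\sum_{k\le n}q^{n-k}\chi_k$ for $n\le\nu$.

The squared weights in this sum add up to $O(\eta)$. Lemma A.3 and a union bound show that, with probability tending to one, $|z_n|^2\le C\sqrt{\eta\log(1/\eta)}<\eta^{2/5}$ for all $n\le\nu\wedge T\eta^{-2}$. Hence $\mathbb P(\nu\le T\eta^{-2})\to0$ for every $T$. It suffices to find the limit of $y_{\lfloor t/\eta^2\rfloor}$.

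**The slow recursion.** Apply $\Phi$ to (16), and use $\partial\Phi\nabla L=0$ and $\Pi H=0$. For $n<\nu$,
$$y_{n+1}-y_n=-\eta\,\partial\Phi(\tilde x_n)\Delta_{n+1}+\eta^2F(y_n,\xi_n,\xi_{n+1})+O(\eta^{11/5}),$$
where
$$F(\cdot,i,j)=\Pi\,\partial v_j\,g_j+\tfrac12\partial^2\Phi[m_j-v_i,m_j-v_i].$$
The martingale term has conditional covariance $\eta^2F'(y_n,\xi_n)+O(\eta^{11/5})$, where $F'(\cdot,i)=\sum_jP_{ij}\Pi(m_j-v_i)(m_j-v_i)^\top\Pi$. The stationary means of $F$ and $F'$ are
$$\bar F=\Pi\sum_i\pi_i\,\partial v_i\,g_i+\tfrac12\partial^2\Phi[U],\qquad \bar F'=\Pi U\Pi.$$

**Averaging.** Let $F_1(y,i)=\sum_jP_{ij}F(y,i,j)$. Then $\varphi=Z(F_1-\bar F)$ is Lipschitz in $y$ and solves $F_1-\bar F=\varphi-P\varphi$. Since $|y_{n+1}-y_n|\le C\eta$,
$$F_1(y_n,\xi_n)-\bar F(y_n)=\big[\varphi(y_n,\xi_{n+1})-P\varphi(y_n,\xi_n)\big]+\big[\varphi(y_n,\xi_n)-\varphi(y_{n+1},\xi_{n+1})\big]+O(\eta).$$
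The first bracket and $F-F_1$ are bounded martingale differences, and the second bracket telescopes. By Doob's inequality, the partial sums of $\eta^2(F-\bar F)$ up to $\nu\wedge T\eta^{-2}$ are uniformly $O(\eta)$ in $L^2$. The same argument applies to $F'$.

The matrix with columns $\sqrt{\pi_iP_{ij}}\,\Pi(m_j-v_i)$ is a smooth square root of $\bar F'$. Extend it and $\bar F$ to smooth compactly supported functions on $\mathbb R^d$. After time $\nu$, continue $y_n$ by the Euler scheme for these coefficients, with step $\eta^2$ and independent random signs. This changes the process on $[0,T]$ with vanishing probability. Lemma A.4 now gives convergence to the diffusion with drift $\bar F$ and covariance $\Pi U\Pi$.

**The drift.** Put $B_{ij}=\pi_i(Z-I)_{ij}$, so that $\pi_iv_i=\sum_jB_{ij}g_j$. Then $\operatorname{tr}(U-\Sigma)=2\sum_{i,j}B_{ij}\langle g_i,g_j\rangle$. Each $\partial g_i$ is symmetric, so
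$$\partial g_j\,g_i=\tfrac12\nabla\langle g_i,g_j\rangle+\tfrac12[g_i,g_j].\tag{17}$$
Summing against $B_{ij}$ gives $\Pi\sum_i\pi_i\,\partial v_i\,g_i=\frac14\nabla_\Gamma\operatorname{tr}(U-\Sigma)+\mathcal A$. This proves (8). ∎

## A.5 Proofs for Section 3

**Proof of Proposition 3.1.** Here $\Gamma$ is the unit sphere, $\Phi(x)=x/|x|$, and $H(y)=4yy^\top$. The data are bounded, so A2 holds with constants independent of $N$. On $\Gamma$,
$$g_i(y)=-\langle y,a_i\rangle\big(a_i-\langle y,a_i\rangle y\big)$$
is tangent. Therefore $\Psi g_i=g_i$ and $b=-\nabla_\Gamma R$, with
$$R(y)=\frac1{4N}\sum_i\langle y,a_i\rangle^2\big(|a_i|^2-\langle y,a_i\rangle^2\big).$$

Let $a=\sum_js_ju_j$ and $c_j=\langle y,u_j\rangle^2$. Independence gives $\mathbb E\langle y,a\rangle^2|a|^2=d+2+\sum_j\kappa_jc_j$ and $\mathbb E\langle y,a\rangle^4=3+\sum_j\kappa_jc_j^2$. So $R$ converges in $C^1(\Gamma)$ to
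$$R_\infty=\tfrac14\Big(d-1+\sum_j\kappa_jc_j(1-c_j)\Big).$$
Theorem 2.1, with $\omega\to0$, gives convergence to the gradient flow of $R_\infty$.

As a function of $(c_j)$ on the simplex, $R_\infty$ is a strictly concave quadratic. Each open face therefore contains at most one critical point of the restriction to that face. Hence $R_\infty$ has finitely many critical points on the sphere, and every trajectory converges to one of them. At a critical point with at least two nonzero coordinates, the Hessian is negative along the corresponding face. By the center-stable manifold theorem, such a point attracts only a null set. The remaining critical points are the $\pm u_j$, which proves part 1.

For part 2, Theorem 2.3 gives a diffusion on the sphere with covariance $\Sigma$. For unit vectors $w\perp y$, uniformly as $N\to\infty$,
$$w^\top\Sigma(y)w\to\mathbb E\langle y,a\rangle^2\langle w,a\rangle^2=1+\sum_j\kappa_jc_j\langle w,u_j\rangle^2\ge1.$$
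For large $N$ the diffusion is thus elliptic on a compact connected manifold, and hence recurrent. ∎

**Proof of Proposition 3.2.** Relabel the samples so that the order is $1,\dots,N$. The chain moves from $i$ to $i+1$ modulo $N$. So $v_i=m_{i+1}=m_1-\sum_{j\le i}g_j$ and $U=0$. Using $\sum_ig_i\equiv0$, the drift $\bar F$ of Appendix A.4 becomes $\frac1N\Pi\sum_{i<j}\partial g_j\,g_i$. Now (17) and $\sum_{i<j}\langle g_i,g_j\rangle=-\frac12\sum_i|g_i|^2$ give the stated flow.

Let $w_{ij}=\Pi[g_i,g_j]$. This array is antisymmetric and its rows sum to zero. Let $\epsilon_{ij}=1$ if $i$ precedes $j$ in $\sigma$, and $\epsilon_{ij}=-1$ otherwise. Then $2N\mathcal A_\sigma=\sum_{i<j}\epsilon_{ij}w_{ij}$. The signs are centered, signs of disjoint pairs are uncorrelated, and $\mathbb E\epsilon_{ij}\epsilon_{ik}=\frac13$ for distinct $i,j,k$. Therefore
$$4N^2\,\mathbb E|\mathcal A_\sigma|^2=\frac12\sum_{i,j}|w_{ij}|^2+\frac13\sum_i\sum_{j\ne k}\langle w_{ij},w_{ik}\rangle=\frac16\sum_{i,j}|w_{ij}|^2.\qquad∎$$

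In the three-point example, $g_i=\sin(2\theta-2\pi i/3)\,e_\theta$ at angle $\theta$. Thus $\operatorname{tr}\Sigma=\frac12$ is constant and $[g_i,g_j]=2\sin(2\pi(j-i)/3)\,e_\theta$. Substituting these into (2), (6) and Proposition 3.2 gives the three motions described in Section 3.3.

## A.6 Useful Theoretical Results

**Lemma A.3** (Pinelis, 1994, Theorem 3.5). *Let $(M_k)$ be a martingale in a separable Hilbert space, with $M_0=0$ and $\|M_k-M_{k-1}\|\le c_k$ for constants $c_k$. Then*
$$\mathbb P\Big(\sup_k\|M_k\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_kc_k^2}\Big).$$

**Lemma A.4** (special case of Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1). *Let $\beta$ and $\varsigma$ be bounded and Lipschitz. Let $Y^\eta=Y^\eta_0+B^\eta+M^\eta$, where $B^\eta$ is adapted and $M^\eta$ is a square-integrable martingale with predictable covariation $A^\eta$. Suppose that $Y_0^\eta\to x_0$, and that the jumps of $B^\eta$, $M^\eta$ and $A^\eta$ are bounded by constants tending to zero. Suppose also that*
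$$B^\eta_t-\int_0^t\beta(Y^\eta_s)\,ds\qquad\text{and}\qquad A^\eta_t-\int_0^t\varsigma\varsigma^\top(Y^\eta_s)\,ds$$
*tend to zero in probability, uniformly on bounded intervals. Then $Y^\eta$ converges in law to the solution of $dY=\beta(Y)\,dt+\varsigma(Y)\,dW$ with $Y_0=x_0$.*
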